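# DISTANT FREQUENCIES AND MINIMAX PEAK ESTIMATION FOR SPECTRAL DENSITIES

Claude

*Autonomous unpublished manuscript*

We ask whether the accuracy with which a spectral peak can be located depends on the spectrum far from the peak. The series is a causal, invertible linear process with i.i.d. innovations. Its spectral density has smoothness $\beta\ge2$ near a nondegenerate peak and smoothness $\alpha\le\beta$ elsewhere. For gamma innovations of shape $\kappa<2$, and for a general class of laws with a similar endpoint, the minimax rate is
$$n^{-\frac{2\alpha+1}{\kappa\alpha+1}\cdot\frac{\beta-1}{2\beta+1}}$$
up to logarithmic factors, provided $\alpha>1/\kappa$. Roughness confined to a narrow, distant frequency band therefore costs a power of $n$. The rate is attained without knowledge of $\alpha$, given $\kappa$, $\beta$ and a lower bound on $\alpha$ exceeding $1/\kappa$. For Gaussian innovations the formula holds with $\kappa=2$, and $\alpha$ drops out.

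*AMS subject classifications.* Primary 62M15; secondary 62G20, 62C20.

*Key words and phrases.* Bandwidth choice, linear process, minimax rate, nonregular innovations, peak frequency.

## 1. Introduction

A standard estimate of the peak frequency of a stationary series is the maximizer of a smoothed periodogram. Müller and Prewitt (1992) showed that it converges at rate $n^{-k/(2k+3)}$ when the spectral density has $k+1$ derivatives, and they constructed data-driven bandwidths for it. See Newton and Pagano (1983) for lag window estimates. The theory of Müller and Prewitt covers non-Gaussian series, and its limit law involves the spectral density only at the peak. They take as a guiding principle that a peak is a local feature, so that distant frequencies should have little say in the choice of bandwidth.

Is this locality a property of the estimation problem, or only of the smoothed periodogram? For causal, invertible linear processes, the answer depends on the innovation law. With Gaussian innovations the minimax rate is local. With exponential, uniform and other innovations that have a sharp endpoint, it is not. Over the range of smoothness treated below, the rate is the classical one with $n$ replaced by an effective sample size. This sample size is set by the roughest part of the spectrum, wherever that part lies. The bandwidth with which we attain the rate at the peak depends on that part as well.

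The related minimax theories known to us are local. This is so for the mode of a probability density [Klemelä (2005), Arias-Castro, Qiao and Zheng (2022)]. Gaussian spectral estimation is asymptotically equivalent to a white noise model [Golubev, Nussbaum and Zhou (2010)].

It is well known that a sharp endpoint speeds up estimation. For autoregressions of fixed order see Davis and McCormick (1989) and Feigin and Resnick (1994), and for regression of growing dimension see Yi and Neykov (2024). The closest nonparametric results are those of Hall and Van Keilegom (2009) and Jirak, Meister and Reiss (2014) for regression, and of Gruber and Jirak (2022) for time-varying first-order autoregression. In those three papers the pointwise rate is again determined by smoothness near the point of interest. We know of no earlier result in which the minimax rate at one frequency depends on smoothness at another.

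The main result is stated in Section 2. Section 3 constructs an estimator, Section 4 makes it adaptive to $\alpha$, and Section 5 gives examples. Section 6 contains the remaining proofs.

## 2. Main result

Put $z=e^{-i\lambda}$ and write a $2\pi$-periodic function as $F=\sum_jF_jz^j$. Let $\|F\|_\infty$ be its supremum norm, and let $\|F\|_1$, $\|F\|_2$ and $\langle\cdot,\cdot\rangle$ refer to its coefficients. The associated filter is $F(B)$, where $B$ is the backshift. Hölder spaces are denoted by $\mathscr C^s$; for integer $s$, the derivative of order $s-1$ is required to be Lipschitz. Throughout, $L=\log n$.

For $1/2<\alpha\le\beta$ and $\beta\ge2$, let $\mathscr F=\mathscr F(\alpha,\beta,H)$ consist of the even periodic functions $f$ with the following properties.

**(F1)** $f\ge1/H$, and the $\mathscr C^\alpha$ norm of $f$ is at most $H$.

**(F2)** For some $\theta=\theta(f)\in[0,\pi]$, we have $f(\theta)-f(\lambda)\ge(\lambda-\theta)^2/H$ on $[0,\pi]$, and the $\mathscr C^\beta$ norm of $f$ on $[\theta-1/H,\theta+1/H]$ is at most $H$.

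Each such $f$ factorizes as $f=\sigma^2/(2\pi|A|^2)$, where
$$A=\exp\Big(-\sum_{j\ge1}(\log f)_jz^j\Big),\qquad \sigma^2=2\pi\exp\big((\log f)_0\big).$$
With $\Psi=1/A$, we observe
$$X_t=\Psi(B)\varepsilon_t,\qquad t=1,\dots,n. \tag{2.1}$$
The variables $\varepsilon_t/\sigma$, $t\in\mathbb Z$, are i.i.d. with a fixed law that has mean 0, variance 1 and a finite moment generating function near 0. We use two conditions on this law, in which $0<\kappa\le2$ and $c,C$ are positive constants.

**(E1)** It has a finite left endpoint $-\mu$, and $cs^\kappa\le P(\varepsilon+\mu\le s)\le Cs^\kappa$ for $0<s<1$.

**(E2)** It has a density $g$ that is positive and twice continuously differentiable on an open interval, possibly $\mathbb R$, and zero elsewhere. If $b(x)$ is the minimum of 1 and the distance from $x$ to the complement of that interval, then
$$|(\log g)''|\le C/b^2,\qquad P\big(b(\varepsilon)\le s\big)\le Cs^\kappa\quad(0<s<1).$$

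Define
$$N=n^{(2\alpha+1)/(\kappa\alpha+1)},\qquad \rho_n=N^{-(\beta-1)/(2\beta+1)}. \tag{2.2}$$

**THEOREM 2.1.** *Let $0<\kappa\le2$, $1/\kappa<\alpha\le\beta$ and $\beta\ge2$, and let $H$ be sufficiently large. Assume* (E2), *and if $\kappa<2$ assume also* (E1). *Then for some $C$ and all large $n$,*
$$L^{-C}\rho_n\le\inf_{\hat\theta}\sup_{f\in\mathscr F}\big(E_f(\hat\theta-\theta(f))^2\big)^{1/2}\le L^C\rho_n, \tag{2.3}$$
*where the estimators may depend on the innovation law. For any fixed $0<a\le\pi/4$, the lower bound also holds over the subclass in which $|\theta(f)-\pi/2|\le a$ and the $\mathscr C^\beta$ norm of $f$ on $[a,\pi]$ is at most $H$.*

For $\kappa=2$ we have $N=n$, and $\beta=k+1$ gives the rate of Müller and Prewitt. For $\kappa<2$ the exponent of $N$ is strictly increasing in $\alpha$. By the last assertion, roughness near frequency 0 alone produces the full loss at a peak near $\pi/2$.

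A heuristic explains the form of $N$. The error in the residuals of a fitted whitening filter collects contributions from all frequencies, and its size is about $h=n^{-\alpha/(\kappa\alpha+1)}$ at best. This error blurs the endpoint of the innovation law. An endpoint blurred at scale $h$ carries Fisher information of order $h^{\kappa-2}$, and $nh^{\kappa-2}=N$.

## 3. Peak estimation from extreme residuals

Let $\omega$ be a smooth even lag window that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define
$$K_MF=\sum_j\omega(j/M)F_jz^j,\qquad S_pF=\sum_{j=0}^pF_jz^j,\qquad T_pF=\sum_{j=1}^pF_jz^j.$$
Thus $K_M$ is kernel smoothing with bandwidth $1/M$. Let $I$ be the periodogram of the first half of the sample, and put $\hat f=K_{M_0}I$ with $M_0=n^{1/(2\beta+1)}$. For $\kappa=2$, the maximizer of $\hat f$ attains the upper bound in (2.3), by Lemma 6.3.

Now let $\kappa<2$. We estimate $A$ by a polynomial of degree $p$, which we improve repeatedly using residuals closer and closer to the endpoint. Fix a large constant $\gamma$ and set
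$$x_*=(L^{4\gamma}p/n)^{1/\kappa},\qquad x_r=\max(2^{-r}L^{-2\gamma},x_*),\qquad h_r=L^\gamma x_r.$$
Let $\chi$ be smooth, nondecreasing and bounded, with bounded derivatives, such that $\chi'\ge1$ on $[-1,1]$ and $\chi=0$ on $[2,\infty)$. From the second half of the sample take $R=\lceil L^2\rceil$ consecutive blocks, each made of four quarters of length $m=\lfloor n/(8R)\rfloor$.

Start from $\hat A_0=S_p\exp(-T_p\log\hat f)$. For $r=0,\dots,R-1$, use the next block as follows.

1. Compute the residuals $e_t=\hat A_r(B)X_t$. Let $-\hat\mu$ be their minimum over the second quarter, and put $\zeta(e)=\chi((e+\hat\mu)/h_r)$.
2. With Ave denoting the average over $t$ in the fourth quarter, set
$$\hat D=\sum_{j=1}^p\frac{\operatorname{Ave}[\zeta(e_t)e_{t-j}]}{\operatorname{Ave}[\zeta'(e_t)]\operatorname{Ave}[e_t^2]}\,z^j,\qquad \hat A_{r+1}=S_p\big[\hat A_r(1-\hat D)\big]. \tag{3.1}$$

If a logarithm or a ratio is undefined, the polynomial being computed is set to 1. Correlating a nonlinear function of the residual with lagged residuals goes back to Bussgang (1952). Multiplicative updates like (3.1) are used in blind deconvolution [Amari, Douglas, Cichocki and Yang (1997)].

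Finally, put
$$N_p=p(n/p)^{2/\kappa},\qquad M_p=N_p^{1/(2\beta+1)},\qquad \rho(p)=L^{1+4\gamma/\kappa}M_p^{1-\beta},$$
and let $\hat\theta_p$ be the smallest minimizer of $|K_{M_p}\hat A_R|^2$ on $[0,\pi]$.

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$, and call a probability $1-O(n^{-\infty})$ *overwhelming*.

**THEOREM 3.1.** *Assume* (E1) *with $\kappa<2$. Let $1/\kappa<\alpha_0\le\alpha\le\beta$ and $\beta\ge2$, and let $\gamma$ exceed a suitable absolute constant. Then $|\hat\theta_p-\theta|\le\rho(p)$ with overwhelming probability, uniformly over $f\in\mathscr F$ and over*
$$n^{1/(\kappa\alpha+1)}\le p\le2n^{1/(\kappa\alpha_0+1)}. \tag{3.2}$$

The proof is in Section 6. The innovations need not have a density, and the estimator uses their law only through $\kappa$.

## 4. Order and bandwidth choice

At the lower end of (3.2) we have $N_p\asymp N$, so that $\rho(p)$ equals $\rho_n$ up to logarithms. The bandwidth applied at the peak is then of order $N^{-1/(2\beta+1)}$, which depends on the distant smoothness $\alpha$. It can be chosen from the data by the method of Lepskii (1990).

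Let $\mathscr P$ be the set of powers of 2 in $[n^{1/(\kappa\beta+1)},2n^{1/(\kappa\alpha_0+1)}]$, and define
$$\hat p=\min\big\{p\in\mathscr P:\ |\hat\theta_p-\hat\theta_{p'}|\le2\rho(p')\text{ for all }p'\in\mathscr P\text{ with }p'\ge p\big\}.$$

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, for every $\alpha\in[\alpha_0,\beta]$ and every $H$,*
$$\sup_{f\in\mathscr F(\alpha,\beta,H)}\big(E_f(\hat\theta_{\hat p}-\theta)^2\big)^{1/2}=O\big(L^{1+4\gamma/\kappa}\rho_n\big).$$

**PROOF.** Let $p^*$ be the smallest element of $\mathscr P$ satisfying (3.2). With overwhelming probability, the bound of Theorem 3.1 holds for all $p\ge p^*$ in $\mathscr P$. Since $\kappa<2$, the function $\rho(p)$ is increasing. On this event, therefore, $\hat p\le p^*$ and $|\hat\theta_{\hat p}-\theta|\le3\rho(p^*)$. Off this event the error is at most $\pi$. □

## 5. Examples

A standardized gamma law with shape $s$ satisfies the hypotheses of Theorem 2.1 with $\kappa=\min(s,2)$. So does a standardized beta law with parameters $s\le s'$. The normal and logistic laws satisfy them with $\kappa=2$. Table 1 takes $\beta=3$, which corresponds to second-order kernels in Müller and Prewitt (1992).

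TABLE 1. *The exponent $-\log\rho_n/\log n$ for $\beta=3$*

| Innovations | $\kappa$ | $\alpha=3/2$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|---|
| Normal | 2 | 2/7 | 2/7 | 2/7 |
| Centered $\chi^2_3$ | 3/2 | 32/91 | 5/14 | 4/11 |
| Centered exponential or uniform | 1 | 16/35 | 10/21 | 1/2 |

These are asymptotic results, and the sample splitting in Section 3 is designed for the proof rather than for short series. We have not determined the logarithmic factors, treated $\alpha\le1/\kappa$, or adapted to $\kappa$ and $\beta$.

## 6. Auxiliary results and proofs

Positive constants $c,C$ may change from line to line, $n$ is large, and all bounds are uniform over $\mathscr F$. We write $Z=O^*(a)$ if $|Z|\le L^{C_0}a$ with overwhelming probability, where the exponent $C_0$ is *absolute*. In particular, $C_0$ does not depend on $\gamma$.

Such bounds are preserved by maxima over polynomially many indices. By Bernstein's inequality and a grid, they are also preserved by suprema of trigonometric polynomials of degree $O(n)$. Let $\|\cdot\|_{(q)}$ denote the $L^q$ norm of a random variable. Markov's inequality with $q=L^2$ shows that $Z=O^*(a)$ whenever $\|Z\|_{(q)}\le Cq^{C_0}a$ for all $q\ge2$.

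We use Freedman's inequality in the form of Tropp (2011, Theorem 1.2). Consider a self-adjoint $d\times d$ matrix martingale, started at 0, whose increments have norm at most $a$. The probability that its norm reaches $s$ while its predictable quadratic variation has norm at most $v$ is bounded by $2d\exp\{-s^2/(2v+2as/3)\}$.

**LEMMA 6.1.**

(a) *For nonrandom coefficients, $\|\sum a_j\varepsilon_j\|_{(q)}\le Cq^2\|a\|_2$, and $\sum Q_{jk}(\varepsilon_j\varepsilon_k-E\varepsilon_j\varepsilon_k)=O^*\big((\sum|Q_{jk}|^2)^{1/2}\big)$.*

(b) *Let $Y_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$, and obtain $Y_t^{(j)}$ by replacing $\varepsilon_{t-j}$ with an independent copy. Then*
$$\Big\|\sum_{t=1}^m(Y_t-EY_t)\Big\|_{(q)}\le Cq\sqrt m\sum_{j\ge0}\|Y_0-Y_0^{(j)}\|_{(q)}.$$

(c) *Let $v_1,\dots,v_{2n}$ be predictable vectors of dimension at most $2n$, and let $w_i=w(\varepsilon_i)\in[0,1]$ have mean $\bar w$. If $\|\sum v_iv_i^T\|=O^*(a_1)$ and $\max|v_i|^2=O^*(a_2)$, then $\|\sum w_iv_iv_i^T\|=O^*(\bar wa_1+a_2)$.*

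**PROOF.** We have $\|\varepsilon\|_{(q)}\le Cq$. For martingale differences $\xi_i$, Burkholder's inequality gives $\|\sum\xi_i\|_{(q)}\le Cq(\sum\|\xi_i\|_{(q)}^2)^{1/2}$. Part (a) follows by applying this once to the linear form, once to the diagonal of the quadratic form, and twice to its off-diagonal part.

For (b), which is due to Wu (2007), apply the inequality for each $j$ to the differences $E(Y_t\mid\varepsilon_i,\ i\le t-j)-E(Y_t\mid\varepsilon_i,\ i<t-j)$ and sum over $j$.

For (c), replace $v_i$ by 0 when it exceeds its bound, which preserves predictability. The martingale $\sum(w_i-\bar w)v_iv_i^T$ then has increments $O^*(a_2)$ and predictable variation $O^*(\bar wa_1a_2)$. Apply Freedman's inequality. □

**LEMMA 6.2.** *For $F\in\{A,\Psi\}$ and $k\ge2$, we have $\|F\|_1\le C$ and*
$$\|F-S_kF\|_\infty\le Ck^{-\alpha}\log k,\qquad\|F-S_kF\|_2\le Ck^{-\alpha},\qquad\|F-S_kF\|_1\le Ck^{1/2-\alpha}.$$
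*Also $\|\log f\|_1\le C$. For $F\in\{f,A\}$, we have $\|K_MF-F\|_\infty\le CM^{-\alpha}$ and*
$$|(K_MF-F)^{(\nu)}(\lambda)|\le CM^{\nu-\beta},\qquad |\lambda-\theta|\le1/(2H),\quad\nu=0,1. \tag{6.1}$$

**PROOF.** We use standard properties of the periodic Hölder–Zygmund spaces $\mathscr C^s_*\supset\mathscr C^s$; see Zygmund (1959). They are Banach algebras, and the projection $T_\infty$ onto positive indices is bounded on them. Moreover, $\|(K_MF-F)^{(\nu)}\|_\infty\le CM^{\nu-s}\|F\|_{\mathscr C_*^s}$ for $\nu<s$.

Hence $\log f$, $A$ and $\Psi$ are bounded in $\mathscr C_*^\alpha$. The global assertions follow from this approximation bound, the Lebesgue constant bound, and the Cauchy–Schwarz inequality on dyadic blocks.

For (6.1), use a smooth cutoff to split $\log f$ into a part bounded in $\mathscr C^\beta$ and a bounded part that vanishes for $|\lambda-\theta|\le7/(8H)$. The kernel of $T_\infty$ is smooth away from 0. So on $|\lambda-\theta|\le3/(4H)$, the function $A$, like $f$, agrees with a function bounded in $\mathscr C^\beta_*$. The difference between the two contributes a negligible amount to (6.1), because outside any fixed neighborhood of 0 the kernel of $K_M$ and its derivative decay faster than every power of $M$. □

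We shall use the following observation twice. Suppose that $F(\theta)-F(\lambda)\ge c(\lambda-\theta)^2$ on $[0,\pi]$ and that $\|\hat F-F\|_\infty$ is sufficiently small. Then any maximizer $\hat\theta$ of $\hat F$ on $[0,\pi]$ is within $1/(2H)$ of $\theta$, and $c(\hat\theta-\theta)^2\le(\hat F-F)(\hat\theta)-(\hat F-F)(\theta)$. Consequently,
$$|\hat\theta-\theta|\le C\sup_{|\lambda-\theta|\le1/(2H)}|\hat F'(\lambda)-F'(\lambda)|. \tag{6.2}$$

**LEMMA 6.3.** *The maximizer of $\hat f$ on $[0,\pi]$ is $\theta+O^*(n^{-(\beta-1)/(2\beta+1)})$. For $p$ as in* (3.2), *$\|\hat A_0-A\|_\infty=O^*(n^{-c})$.*

**PROOF.** For $\nu=0,1$, the quantity $\hat f^{(\nu)}(\lambda)$ is a quadratic form in the innovations with Hilbert–Schmidt norm $O(M_0^{\nu+1/2}n^{-1/2})=O(M_0^{\nu-\beta})$. Its mean is $(K_{M_0}f)^{(\nu)}(\lambda)+O(M_0^{\nu+1}/n)$. Lemmas 6.1(a) and 6.2, together with (6.2), give $\|\hat f-f\|_\infty=O^*(n^{-c})$ and the first assertion.

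For the second, note that $S_pA=S_p\exp(-T_p\log f)$, that $T_p\log f$ is bounded, and that $S_p$ and $T_p$ have norm $O(L)$ on bounded functions. □

We turn to one step of (3.1), under the assumptions of Theorem 3.1. Put $y_r=\max(2^{-r}L^{-2\gamma},x_*/\sqrt p)$, and write $x,y,h$ for $x_r,y_r,h_r$. From (3.2) and $\alpha\ge\alpha_0>1/\kappa>1/2$ we get $p\le n^{1/2-c}$ and $\sqrt p\,x_*\le n^{-c}$, and also
$$p^{-\alpha}\le L^{-2\gamma}x,\qquad n^cm^{-\alpha}\le x/\sqrt p\le y,\qquad x^2\le L^{-\gamma}y,\qquad nh^\kappa\ge L^{4\gamma}p,\qquad h\le L^{-\gamma}. \tag{6.3}$$

**LEMMA 6.4.** *On the event that*
$$\|\hat A_r-A\|_\infty\le x,\qquad\max_{j\le p}|(\hat A_r\Psi-1)_j|\le y, \tag{6.4}$$
*we have, for every nonrandom polynomial $V$ of degree at most $p$,*
$$\|\hat A_{r+1}-A\|_\infty=O^*(L^{-\gamma}x),\qquad\langle V,\hat A_{r+1}-A\rangle=O^*(L^{-\gamma}y\|V\|_2).$$

**PROOF.** Write $\hat A=\hat A_r$, let $-\mu$ denote the left endpoint of $\varepsilon_t$, and put $\eta=L^{-2\gamma}p^{-1/2}$. Each of $(nh^\kappa)^{-1/2}$, $(p/n)^{1/2}$ and $n^{-c}p^{-1/2}$ is at most $\eta$. Let $W=\sum_1^pW_jz^j$ have real coefficients and $\|W\|_2=1$. It may depend on the data preceding the current block. Put $Z_t=W(B)e_t$.

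*Step 1: Truncation.* Set
$$\Psi^\circ=S_{\lfloor m/2\rfloor}\Psi,\qquad D=\hat A\Psi^\circ-1,\qquad\Delta_t=D(B)\varepsilon_t,\qquad e_t^\circ=\varepsilon_t+\Delta_t,\qquad Z^\circ_t=W(B)e_t^\circ.$$
Then $D_0=0$ and $D=(\hat A-A)\Psi^\circ+A(\Psi^\circ-\Psi)$. Lemma 6.2 and (6.3) give $\|\hat A-A\|_1\le C\sqrt p\,x$, and hence
$$\|D\|_\infty\le Cx,\qquad\|D\|_1\le C\sqrt p\,x,\qquad\|W\hat A\|_2\le C,\qquad\|W\hat A\|_1\le C\sqrt p. \tag{6.5}$$
Since $X_t-\Psi^\circ(B)\varepsilon_t=O^*(m^{-\alpha})$ and $pm^{-\alpha}\le n^{-c}$,
$$e_t-e_t^\circ=O^*\big((1+\sqrt p\,x)m^{-\alpha}\big)=O^*(x\eta),\qquad Z_t-Z_t^\circ=O^*(\sqrt p\,m^{-\alpha})=O^*(\eta). \tag{6.6}$$
For $t$ in the second or fourth quarter, $e_t^\circ$ and $Z_t^\circ$ involve only innovations from that quarter and the preceding one. Conditioning on earlier data gives $\Delta_t=O^*(x)$ and $Z_t^\circ=O^*(1)$.

*Step 2: The endpoint.* For large $\gamma$, both $|\Delta_t|$ and $|e_t-\varepsilon_t|$ are at most $h/8$ on these quarters, with overwhelming probability. By (E1), some $\varepsilon_t$ in the second quarter lies within $h/8$ of $-\mu$, except with probability $\exp(-cmh^\kappa)$. Thus $|\hat\mu-\mu|\le h/4$ with overwhelming probability. We now condition on everything up to the end of the second quarter and assume this inequality.

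For $|u|\le h/2$, the function $\zeta$ and its derivatives vanish at $\varepsilon+u$ unless $\varepsilon+\mu\le3h$. Let $\Phi(u)$ be $E\zeta(\varepsilon+u)$ multiplied by a fixed smooth cutoff in $u/h$, equal to 1 for $|u|\le h/4$ and to 0 for $|u|\ge h/2$. By (E1),
$$|\Phi^{(\nu)}|\le Ch^{\kappa-\nu}\quad(\nu=0,1,2),\qquad\Phi'\ge ch^{\kappa-1}\ \text{ on }[-h/4,h/4]. \tag{6.7}$$
In particular, $s_0=E\Phi'(\Delta_t)\asymp h^{\kappa-1}$.

*Step 3: Fluctuations.* We claim that
$$\begin{aligned}\operatorname{Ave}[\zeta(e_t)Z_t]&=E[\Phi(\Delta_t)Z_t^\circ]+O^*(h^\kappa\eta),\\ \operatorname{Ave}[\zeta'(e_t)]&=s_0+O^*(h^{\kappa-1}\eta),\\ \operatorname{Ave}[e_t^2]&=\sigma^2(1+\|D\|_2^2)+O^*(\eta).\end{aligned} \tag{6.8}$$
Only $O^*(mh^\kappa)$ indices have $\varepsilon_t+\mu\le3h$. By (6.6), we may therefore replace $e_t,Z_t$ by $e_t^\circ,Z_t^\circ$ within the stated errors.

Next replace $\zeta(e_t^\circ)$ and $h\zeta'(e_t^\circ)$ by their conditional means given the past. These equal $\Phi(\Delta_t)$ and $h\Phi'(\Delta_t)$ when $|\Delta_t|\le h/8$. The resulting differences form martingales with increments $O^*(1)$ and predictable variation $O^*(mh^\kappa)$. By Freedman's inequality, their averages are $O^*((h^\kappa/n)^{1/2})=O^*(h^\kappa\eta)$.

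Finally, apply Lemma 6.1(b) to $\Phi(\Delta_t)Z_t^\circ$, $\Phi'(\Delta_t)$ and $(e^\circ_t)^2$. Up to constants and powers of $q$, the sums over $j$ are bounded respectively by
$$h^{\kappa-1}\|D\|_1+h^\kappa\|W\hat A\Psi^\circ\|_1,\qquad h^{\kappa-2}\|D\|_1,\qquad1+\|D\|_1.$$
By (6.5), these are $O(h^\kappa\sqrt p)$, $O(h^{\kappa-1}\sqrt p)$ and $O(\sqrt p)$. Since $(p/n)^{1/2}\le\eta$, this proves (6.8).

*Step 4: The mean.* Expand $\Phi(\Delta_t)$ and $\Phi'(\Delta_t)$ about $\Delta_t-D_j\varepsilon_{t-j}$, which is independent of $\varepsilon_{t-j}$. By (6.7),
$$E[\Phi(\Delta_t)\varepsilon_{t-j}]=\sigma^2s_0(D_j+\Xi_j),\qquad|\Xi_j|\le CD_j^2/h.$$
Put $D^*=\hat A\Psi-1$, and note that $S_pD=S_pD^*$. By (6.4) and (6.5), the function $\Xi=\sum\Xi_jz^j$ satisfies
$$\|\Xi\|_\infty\le Cx^2/h=CL^{-\gamma}x,\qquad\|T_p\Xi\|_2\le Cxy/h=CL^{-\gamma}y.$$
Define
$$D^\dagger=T_p\big[(D+\Xi)(1+\overline D)\big]\big/(1+\|D\|_2^2).$$
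Expanding $Z_t^\circ$ in the innovations gives $E[\Phi(\Delta_t)Z_t^\circ]=\sigma^2s_0(1+\|D\|_2^2)\langle W,D^\dagger\rangle$. Since $\|D^\dagger\|_2\le Cx$, (6.8) yields
$$\langle W,\hat D-D^\dagger\rangle=O^*(h\eta)=O^*(L^{-\gamma}x/\sqrt p).$$
Taking sine and cosine coefficients for $W$ gives $\|\hat D-D^\dagger\|_\infty=O^*(L^{-\gamma}x)$.

Furthermore, $D^\dagger-S_pD=T_p(\Xi+F)$ for a function $F$ with $\|F\|_\infty\le Cx^2$. By (6.3), the error $\Gamma=\hat D-S_pD^*$ therefore satisfies
$$\|\Gamma\|_\infty=O^*(L^{-\gamma}x),\qquad\langle W,\Gamma\rangle=O^*(L^{-\gamma}y). \tag{6.9}$$

*Step 5: The update.* Since $\hat A=A(1+D^*)$ and all factors are power series,
$$\hat A_{r+1}=S_pA-S_p[A(D^*)^2]-S_p[\hat A\Gamma].$$
We have $\|A(D^*)^2\|_\infty\le Cx^2$ and $\|S_pA-A\|_\infty\le CLp^{-\alpha}$. Also $\langle V,S_pA-A\rangle=0$ and
$$\langle V,S_p[\hat A\Gamma]\rangle=\big\langle T_p\big[V\overline{\hat A}\big],\Gamma\big\rangle,\qquad\big\|T_p\big[V\overline{\hat A}\big]\big\|_2\le C\|V\|_2.$$
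Both assertions now follow from (6.3) and (6.9), with real and imaginary coefficients treated separately. □

**PROOF OF THEOREM 3.1.** By Lemma 6.3, (6.4) holds for $r=0$ with overwhelming probability. For $j\le p$, the $j$th coefficient of $(\hat A_{r+1}-A)\Psi$ is a functional of the kind in Lemma 6.4, with $\|V\|_2\le\|\Psi\|_2$. Moreover, $x_{r+1}\ge x_r/2$ and $y_{r+1}\ge y_r/2$. For $\gamma$ larger than an absolute constant, (6.4) therefore propagates through all $R$ steps with overwhelming probability.

At the last step, $y=L^{4\gamma/\kappa}N_p^{-1/2}$. Also $M_p\le p$, because $p\ge n^{1/(\kappa\beta+1)}$. The second assertion of Lemma 6.4 then gives, with overwhelming probability,
$$\big\|(K_{M_p}(\hat A_R-A))^{(\nu)}\big\|_\infty\le M_p^{\nu+1/2}y=L^{4\gamma/\kappa}M_p^{\nu-\beta},\qquad\nu=0,1.$$
Combine this with Lemma 6.2, and apply (6.2) to $F=-|A|^2=-\sigma^2/(2\pi f)$. □

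We now prove the lower bound, assuming (E2) with $0<\kappa\le2$. The idea is that a change at the peak can be offset, at every residual close to an endpoint, by a small change in a rough component near frequency 0.

The notation from here on is independent of the preceding proof. Take $\sigma=1$, let $\gamma$ be large depending on $\kappa$, and set
$$p=\lceil n^{1/(\kappa\alpha+1)}\rceil,\qquad M=\lfloor p^{(2\alpha+1)/(2\beta+1)}\rfloor,\qquad\ell=\lceil L^2\rceil,$$
$$h=L^{-\gamma}p^{-\alpha},\qquad\delta=L^{-\gamma}h,\qquad\tau=L^{-\gamma}\delta/\sqrt p.$$
Then
$$M\le p\le n^{1/2-c},\qquad nh^\kappa\le L^{-\gamma\kappa}p,\qquad\delta\le p^{-1/2},\qquad\tau M^{3/2}\asymp L^{-3\gamma}\rho_n. \tag{6.10}$$
For $s\in\{0,\pm\tau\}$ and $u\in\mathbb R^p$, define
$$V=M^{-1/2}\sum_{j=1}^M\sin(j\pi/2)z^j,\qquad G=\Big(\frac{1+z}2\Big)^\ell,\qquad P_u=\sum_{j=1}^pu_jz^j,$$
$$A_{s,u}=(1+z^2/2)(1+sV+GP_u),\qquad f_{s,u}=1/(2\pi|A_{s,u}|^2).$$
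Give $u$ independent $\mathscr N(0,\delta^2/p)$ coordinates, with joint density $\varphi$. Then $\|P_u\|_\infty=O^*(\delta)$. Call $u$ *admissible* if $\|P_u\|_\infty\le h$. This has overwhelming probability.

**LEMMA 6.5.** *For admissible $u$, the density $f_{s,u}$ belongs to the subclass in Theorem 2.1, and $A_{s,u}$ is its factor $A$. Uniformly in such $u$,*
$$\theta(f_{0,u})=\pi/2+O(n^{-\infty}),\qquad|\theta(f_{\pm\tau,u})-\pi/2|\ge c\tau M^{3/2}.$$

**PROOF.** By Bernstein's inequality, the $\mathscr C^\beta$ norm of $sV$ is $O(\tau M^{\beta+1/2})=o(1)$, and the $\mathscr C^\alpha$ norm of $GP_u$ is $O(p^\alpha h)=o(1)$. Hence $A_{s,u}$ has no zeros in the closed unit disk. Its constant term is 1, so it is the required factor.

Since $|G|=|\cos(\lambda/2)|^\ell$, the function $GP_u$ and each of its derivatives are $O(n^{-\infty})$ on $[a,\pi]$. Thus $f_{s,u}$ converges to
$$f_{0,0}(\lambda)=\{2\pi(5/4+\cos2\lambda)\}^{-1}$$
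in $\mathscr C^\alpha$ globally and in $\mathscr C^\beta[a,\pi]$. The limit has a unique, nondegenerate maximum on $[0,\pi]$, at $\pi/2$. Since $\beta\ge2$, this gives membership in the subclass for large $H$, and also
$$|\theta(f_{s,u})-\pi/2|\asymp|(\log f_{s,u})'(\pi/2)|.$$
The right side equals $2|s\operatorname{Re}V'(\pi/2)|+o(|s|M^{3/2})+O(n^{-\infty})$, with derivatives taken in $\lambda$. Finally, $|\operatorname{Re}V'(\pi/2)|=M^{-1/2}\sum_{j\le M}j\sin^2(j\pi/2)\asymp M^{3/2}$. □

Consider first a series started from zero. Let $Y_i=0$ for $i\le0$, and let $(1+sV+GP_u)(B)Y_i=\varepsilon_i$ for $1\le i\le2n$. Put
$$v_i=V(B)Y_i,\qquad Z_i=G(B)Y_i,\qquad U_i=(Z_{i-1},\dots,Z_{i-p})^T.$$
Both $v_i$ and $U_i$ are known functions of $Y_1,\dots,Y_{i-1}$. After $u$ is integrated out, $Y=(Y_1,\dots,Y_{2n})$ has density
$$q_s(Y)=\int\prod_{i=1}^{2n}g(Y_i+sv_i+U_i^Tu)\,\varphi(u)\,du. \tag{6.11}$$
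Define $w_i=\min\{1,9h^2/b(\varepsilon_i)^2\}$ and $\mathscr I^*=\{i\le2n:b(\varepsilon_i)\le3h\}$.

The next lemma is a restricted isometry bound of the kind known for random convolutions [Krahmer, Mendelson and Rauhut (2014)]. Here the rows are selected by the innovations themselves, and a martingale argument suffices.

**LEMMA 6.6.** *Under $s=0$, with $u$ random,*
$$Y_i-\varepsilon_i=O^*(\delta),\quad v_i=O^*(1),\quad|U_i|^2=O^*(p),\quad\sum w_iv_i^2+\Big\|\sum w_iU_iU_i^T\Big\|=O^*(p). \tag{6.12}$$
*With probability tending to 1, all eigenvalues of $(U_i^TU_j)_{i,j\in\mathscr I^*}$ are at least $p/L^3$.*

**PROOF.** Condition on $u$, and in this proof set $\varepsilon_i=0$ for $i\le0$. Since $Y=(1+GP_u)^{-1}(B)\varepsilon$, Lemma 6.1(a) gives the first three bounds.

The matrix $U$ with rows $U_i^T$ is a submatrix of the Toeplitz operator with symbol $\sum_1^{2n}Z_iz^i$. By Lemma 6.1(a), this symbol is uniformly $O^*(\sqrt n)$, so $\|U\|^2=O^*(n)$. Integrating the tail bound in (E2) gives $Ew_i\le CLh^\kappa$. Lemma 6.1(c) and (6.10) now give the last bound in (6.12).

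We have $Z_i=G(B)\varepsilon_i+O^*(\delta)$ and $p\delta\le\sqrt p$. The quadratic form bound of Lemma 6.1(a) therefore yields
$$U_i^TU_j=O^*(\sqrt p)\quad(|i-j|>\ell),\qquad|U_i|^2=p\|G\|_2^2+O^*(\sqrt p)\quad(i>p+\ell), \tag{6.13}$$
where $\|G\|_2^2\ge1/(\ell+1)$.

By (6.10), $|\mathscr I^*|=O^*(L^{-\gamma\kappa}p)$. With probability tending to 1, the set $\mathscr I^*$ contains no index $i\le p+\ell$ and no two indices within distance $\ell$. Indeed, the expected number of violations is at most
$$C\big((p+\ell)h^\kappa+n\ell h^{2\kappa}\big)\le C\ell p^2/n\to0.$$

It remains to bound the off-diagonal part of the Gram matrix. Let $a_i$ be the predictable vector with entries
$$a_{ij}=1\{j\in\mathscr I^*,\ j<i-\ell\}\,U_i^TU_j.$$
By (6.13), $|a_i|^2=O^*(L^{-\gamma\kappa}p^2)$. Let $\Pi$ be the coordinate projection onto $\mathscr I^*$. Since $w_i=1$ on $\mathscr I^*$, (6.12) gives $\|\Pi U\|^2=O^*(p)$.

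The matrix $(a_{ij})$ is obtained from $U(\Pi U)^T$ by keeping the diagonals $\ell<i-j\le2n$. This operation is an integral of conjugations by diagonal unitary matrices against a Dirichlet kernel, so it increases the norm by a factor of at most $CL$. Hence $\|\sum a_ia_i^T\|=O^*(np)$. A second application of Lemma 6.1(c) gives
$$\Big\|\sum_{i\in\mathscr I^*}a_ia_i^T\Big\|=O^*\big(h^\kappa np+L^{-\gamma\kappa}p^2\big)=O^*(L^{-\gamma\kappa}p^2).$$
When there are no violations, the off-diagonal part of the Gram matrix thus has norm $O^*(L^{-\gamma\kappa/2}p)$. For large $\gamma$, this is negligible compared with the diagonal entries in (6.13). □

**LEMMA 6.7.** *The total variation distance between $q_0$ and $(q_\tau+q_{-\tau})/2$ tends to 0.*

**PROOF.** Let $\mathscr I=\{i:b(Y_i)\le2h\}$. Let $\tilde u$ be the shortest solution of
$$U_i^T\tilde u=-\tau v_i,\qquad i\in\mathscr I,$$
and put $\tilde u=0$ if there is no solution. Set $\Delta_i=\tau v_i+U_i^T\tilde u$.

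The vector $\tilde u$ is a function of $Y$ alone, so we may substitute $u\pm\tilde u$ for $u$ in (6.11). With expectations taken under $s=0$, this gives
$$\frac{q_{\pm\tau}(Y)}{q_0(Y)}\ge E(\Lambda_\pm\mid Y),\qquad\Lambda_\pm=\frac{\varphi(u\pm\tilde u)}{\varphi(u)}\prod_i\frac{g(\varepsilon_i\pm\Delta_i)}{g(\varepsilon_i)}.$$
By the arithmetic–geometric mean inequality,
$$\int\min\Big(q_0,\frac{q_\tau+q_{-\tau}}2\Big)\ge E\min\big(1,\sqrt{\Lambda_+\Lambda_-}\big). \tag{6.14}$$

The following statements hold with probability tending to 1. Since $\max|Y_i-\varepsilon_i|\le h$ and $b$ is 1-Lipschitz, we have $\mathscr I\subset\mathscr I^*$, and $b(\varepsilon_i)\ge h$ for $i\notin\mathscr I$. By Lemma 6.6 the linear system is solvable, and
$$|\tilde u|^2\le\tau^2L^3p^{-1}\sum_{i\in\mathscr I}v_i^2=O^*(\tau^2).$$
For $i\in\mathscr I$, we have $\Delta_i=0$. For the other indices, $\Delta_i=O^*(\tau\sqrt p)=O^*(L^{-2\gamma}h)$, so that $|\Delta_i|\le b(\varepsilon_i)/2$. For these indices we also have $b(\varepsilon_i)^{-2}\le w_i/h^2$.

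The first-order terms cancel in $\log(\Lambda_+\Lambda_-)$. By (E2) and (6.12),
$$|\log(\Lambda_+\Lambda_-)|\le\frac{p|\tilde u|^2}{\delta^2}+\frac C{h^2}\sum_iw_i\Delta_i^2=O^*\Big(\frac{p\tau^2}{\delta^2}\Big)=O^*(L^{-2\gamma}).$$
For large $\gamma$, the right side of (6.14) therefore tends to 1. □

**PROOF OF THEOREM 2.1.** The upper bound follows from Lemma 6.3 if $\kappa=2$, and from Theorem 4.1 if $\kappa<2$.

For the lower bound, we first pass from the series started at zero to the stationary series. Fix $s$ and an admissible $u$, and let $\Psi=1/A_{s,u}$. The series $X_i^\circ=\sum_{j<i}\Psi_j\varepsilon_{i-j}$ is obtained from $Y$ by the fixed filter $(1+B^2/2)^{-1}$. The polynomial $A_{s,u}$ has degree $O(p)$ and modulus bounded above and below, so $\|\Psi^{(k)}\|_\infty\le C_kp^k$ for every $k$. Hence
$$E\sum_{i=n+1}^{2n}(X_i-X_i^\circ)^2\le n\sum_{j>n}\Psi_j^2=O(n^{-\infty}).$$

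Condition on $\varepsilon_i$, $i\le n$. Then $(X_i)_{n<i\le2n}$ is obtained from $(X_i^\circ)_{n<i\le2n}$ by translating $(\varepsilon_i)_{n<i\le2n}$ by a fixed vector. The length of this vector is at most $\|A_{s,u}\|_\infty$ times that of $(X_i-X^\circ_i)_{n<i\le2n}$. It is therefore smaller than any given power of $1/n$ with probability tending to 1.

Also with probability tending to 1, all these $\varepsilon_i$ satisfy $b(\varepsilon_i)\ge n^{-2/\kappa}$ and $|\varepsilon_i|\le n$. Integrating the bound in (E2) gives $|(\log g)'|\le n^C$ within distance $b(\varepsilon_i)/2$ of such points. The likelihood ratio of the translation thus tends to 1 in probability. So the laws of the two vectors differ by $o(1)$ in total variation, uniformly in $s$ and admissible $u$.

Let $Q_s$ be the law of the stationary sample (2.1) under $f_{s,u}$, averaged over the prior conditioned on admissibility. By the preceding comparison and Lemma 6.7, the total variation distance between $Q_0$ and $(Q_\tau+Q_{-\tau})/2$ tends to 0.

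Given any estimator $\hat\theta$, consider the test that rejects $Q_0$ when $|\hat\theta-\pi/2|>c\tau M^{3/2}/2$, with $c$ as in Lemma 6.5. Its two error probabilities sum to at least $1-o(1)$. By Lemma 6.5, some $f$ in the subclass therefore satisfies
$$P_f\big(|\hat\theta-\theta(f)|\ge c\tau M^{3/2}/3\big)\ge\tfrac12-o(1).$$
The last relation in (6.10) completes the proof. □

## REFERENCES

AMARI, S., DOUGLAS, S. C., CICHOCKI, A. and YANG, H. H. (1997). Multichannel blind deconvolution and equalization using the natural gradient. In *First IEEE Workshop on Signal Processing Advances in Wireless Communications* 101–104.

ARIAS-CASTRO, E., QIAO, W. and ZHENG, L. (2022). Estimation of the global mode of a density: Minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* **16** 2774–2795.

BUSSGANG, J. J. (1952). Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, Research Laboratory of Electronics, MIT.

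DAVIS, R. A. and McCORMICK, W. P. (1989). Estimation for first-order autoregressive processes with positive or bounded innovations. *Stochastic Process. Appl.* **31** 237–250.

FEIGIN, P. D. and RESNICK, S. I. (1994). Limit distributions for linear programming time series estimators. *Stochastic Process. Appl.* **51** 135–165.

GOLUBEV, G. K., NUSSBAUM, M. and ZHOU, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38** 181–214.

GRUBER, H. and JIRAK, M. (2022). Time-varying first-order autoregressive processes with irregular innovations. arXiv:2201.09346.

HALL, P. and VAN KEILEGOM, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15** 614–633.

JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

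KLEMELÄ, J. (2005). Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Stat.* **17** 83–105.

KRAHMER, F., MENDELSON, S. and RAUHUT, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* **67** 1877–1904.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

MÜLLER, H.-G. and PREWITT, K. (1992). Weak convergence and adaptive peak estimation for spectral densities. *Ann. Statist.* **20** 1329–1349.

NEWTON, H. J. and PAGANO, M. (1983). A method for determining periods in time series. *J. Amer. Statist. Assoc.* **78** 152–157.

TROPP, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16** 262–270.

WU, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* **35** 2294–2320.

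YI, Y. and NEYKOV, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli* **30** 534–553.

ZYGMUND, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge Univ. Press.
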